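# Near-Optimal Randomized Acceleration for Unconstrained Strongly Pseudomonotone Gradient Problems: The Exponent 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider unconstrained variational inequalities in Hilbert space whose operator is an $L$-Lipschitz, $\mu$-strongly pseudomonotone gradient. They include the minimization of smooth strongly quasiconvex functions. Put $\kappa=L/\mu$. We construct a randomized algorithm that reduces the distance to the solution from $R$ to $\varepsilon$ with an expected number $O(\kappa^{3/5}\log^3\kappa\,\log(R/\varepsilon))$ of function and gradient evaluations. In sufficiently high dimension, no deterministic or randomized algorithm improves on this by more than a factor $O(\log^4\kappa)$. Thus acceleration is possible without convexity, but the convex exponent $1/2$ cannot be reached. We also obtain a deterministic algorithm with exponent $2/3$, and a randomized residual bound for Lipschitz gradients that are merely pseudomonotone.

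## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $f:H\to H$ and a closed convex set $C$, the variational inequality asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Yao, Postolache and Yao [1] proved strong convergence of an anchored line-search algorithm for (1), coupled with a fixed point problem, when $f$ is pseudomonotone, Lipschitz and weakly sequentially continuous. Optimization is a main source of such operators, and we ask how fast (1) can be solved in that case. We take $C=H$ and assume:

(i) $f=\nabla\varphi$ for some $\varphi:H\to\mathbb R$, and $f(x^*)=0$ for some $x^*$;

(ii) $f$ is pseudomonotone: $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$;

(iii) $f$ is $L$-Lipschitz;

(iv) $\langle f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$, where $\mu>0$ and $\kappa:=L/\mu\ge2$.

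Given (i), conditions (ii) and (iv) hold if $f$ is *strongly pseudomonotone*:
$$\langle f(y),x-y\rangle\ge0\ \Rightarrow\ \langle f(x),x-y\rangle\ge\mu\|x-y\|^2.\tag{2}$$
Condition (2) in turn follows from
$$\varphi(y)\le\varphi(x)\ \Rightarrow\ \langle f(x),x-y\rangle\ge\mu\|x-y\|^2.\tag{3}$$
This is the first-order form of Polyak's *strong quasiconvexity* with modulus $2\mu$ [2–4].

The standard analysis of the gradient method $x_{n+1}=x_n-\tau f(x_n)$ needs $O(\kappa^2)$ steps to halve the distance to $x^*$ [5,6]. Linear convergence of momentum methods is studied in [6,7]. Korpelevich's extragradient method [8],
$$y_n=x_n-\tau f(x_n),\qquad x_{n+1}=x_n-\tau f(y_n),$$
and operator extrapolation [9] need $O(\kappa)$ steps. To our knowledge, no exponent below $1$ was known, even under (3).

For strongly convex $\varphi$, the optimal order is $\kappa^{1/2}$ [10,11]. Without convexity, acceleration may be impossible, as it is under the Polyak–Łojasiewicz inequality [12]. Accelerated methods do exist for quasar-convex functions [13], but (iii) and (iv) supply only a quasar parameter of order $1/\kappa$, which again gives exponent $1$.

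We show that the dimension-free randomized exponent is $3/5$. The upper bound (Theorem 1) needs only (i)–(iv), while the lower bound (Theorem 2) holds already under (3). The exponent is therefore the same for all three classes. The algorithm uses values of both $\varphi$ and $f$, and it is given $L$, $\mu$ and a bound on the initial distance. Constrained problems are not treated.

Like the algorithm in [1], ours has an anchor $u$. Here the anchor is random and far away, and its purpose is speed. We use Nesterov's normalized gradient method [14], line-search acceleration [13,15,16], and Haugazeau's projection [17] in the manner of level methods [18]. The lower bound uses the smoothed-maximum and random-rotation framework of [11,19,20]. The new ingredients are the choice of the anchor, the alternative in Proposition 1, and the nonconvex hard function.

## 2. Preliminaries

We use the following conventions.

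- A *query* at $x$ returns $\varphi(x)$ and $f(x)$. An algorithm chooses its queries and its output as measurable functions of earlier answers and a random seed.
- $P_S$ is the metric projection onto a nonempty closed convex set $S$. It satisfies
$$\langle x-P_Sx,z-P_Sx\rangle\le0,\quad\forall z\in S.\tag{4}$$
- All constants in $O(\cdot)$ are absolute.

**Lemma 1.** *Assume (i)–(iii). If $\langle f(y),z-y\rangle\ge0$, then $\varphi(z)\ge\varphi(y)$. In particular, $x^*$ minimizes $\varphi$. Moreover,*
$$\varphi(z)\le\varphi(y)\ \Rightarrow\ \langle f(y),z-y\rangle\le0.\tag{5}$$

**Proof.** By (ii), if the derivative of $t\mapsto\varphi(y+t(z-y))$ is nonnegative at $0$, it is nonnegative on $[0,1]$. If it is positive at $0$, it follows that $\varphi(z)>\varphi(y)$. □

**Lemma 2** (cf. [14]). *Assume (i)–(iii) with $L=1$, and let $\|p_1-x^*\|\le1$. For $j=1,\dots,N$, suppose $f(p_j)\ne0$ and put*
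$$d_j=\frac{f(p_j)}{\|f(p_j)\|},\qquad p_{j+1}=p_j-\frac{d_j}{\sqrt N}.\tag{6}$$
*Then the numbers $t_j=\langle d_j,p_j-x^*\rangle$ are nonnegative, and*
$$\|p_j-x^*\|^2\le2,\qquad \frac1N\sum_{j=1}^Nt_j\le\frac1{\sqrt N},\qquad \min_{j\le N}\varphi(p_j)-\varphi(x^*)\le\frac1{2N}.$$

**Proof.** We have $t_j\ge0$ by (ii). Summing
$$\|p_{j+1}-x^*\|^2=\|p_j-x^*\|^2-2t_j/\sqrt N+1/N$$
gives the first two bounds. Since $\langle f(p_j),x^*+t_jd_j-p_j\rangle=0$, Lemma 1 and (iii) give $\varphi(p_j)\le\varphi(x^*+t_jd_j)\le\varphi(x^*)+t_j^2/2$. □

**Lemma 3** (cf. [13,15]). *Let $\Psi:H\to\mathbb R$ be differentiable with*
$$\Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+\tfrac K2\|y'-y\|^2,\quad\forall y,y'.\tag{7}$$
*Given $x,v\in H$ and $\eta>0$, at most $3+\log_2(1+K\|x-v\|^2/\eta)$ evaluations of $\Psi$ produce a point $y=\mathrm{LS}(\Psi,x,v,\eta)$ on the segment $[x,v]$ such that*
$$\Psi(y)\le\Psi(x),\qquad\langle\nabla\Psi(y),y-v\rangle\le\eta.$$

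**Proof.** Put $\psi(t)=\Psi(x+t(v-x))$. If $\psi(1)\le\psi(0)$, take $y=v$. Otherwise bisect $[0,1]$, keeping $t<t'$ with $\psi(t)\le\psi(0)<\psi(t')$, until $K(t'-t)\|x-v\|^2\le\eta$. Then (7) gives $\psi'(t)\ge-\eta$. The point $y=x+t(v-x)$ satisfies $\langle\nabla\Psi(y),y-v\rangle=-(1-t)\psi'(t)\le\eta$. □

The last lemma is a standard fact about Moreau envelopes.

**Lemma 4.** *Let $g$ be the maximum of finitely many $C^1$ functions, each of which becomes convex after adding $\frac12\|\cdot\|^2$. Then the minimum in*
$$\tilde g(x)=\min_y\{g(y)+4\|x-y\|^2\}$$
*is attained at a unique point $y$, the proximal point of $x$. The gradient $\nabla\tilde g(x)=8(x-y)$ is $8$-Lipschitz in $x$. It is a convex combination of the gradients at $y$ of the functions active at $y$.*

**Proof.** The function $G=g+4\|\cdot\|^2$ is $7$-strongly convex, and $\tilde g(x)=4\|x\|^2-G^*(8x)$. Hence $y=\nabla G^*(8x)$. Two such pairs satisfy $\langle y-y',x-x'\rangle\ge\frac78\|y-y'\|^2$, so $x\mapsto x-y$ is nonexpansive. The last assertion is the optimality condition for $y$. □

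## 3. Main Results

We first give a procedure that halves a known bound on the distance to $x^*$. After rescaling the variable and the function, we may assume that $L=1$, $\mu=1/\kappa$, and that we know a point $w$ with $\|w-x^*\|\le1$.

In the algorithm, $x$ always denotes a point with the least value of $\varphi$ among those queried so far. If a query finds a zero of $f$, we return it at once.

---

**Algorithm 1: Halving the distance to the solution.**

Fix an integer $N\ge4$. Put $\gamma=N^{-5/6}$ and $\delta=\mu^2N/4$.

**Step 1.** Run (6) from $p_1=w$. Draw $\nu$ uniformly from $\{1,\dots,N\}$. Set $q=p_\nu$ and fix the anchor $u=p_\nu+\sqrt N\,d_\nu$.

**Step 2.** Begin a new *round* by setting $\ell=\varphi(x)$.

**Step 3.** While $\varphi(x)>\ell-128\gamma^2$, make the following *pass*. Compute $y=\mathrm{LS}(\varphi,x,w,\mu/16)$ and query $y-f(y)$. Call the pass *long* if $\|f(y)\|^2>\delta$. Otherwise call it *short* and update
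$$w\leftarrow\Big(1-\frac1N\Big)w+\frac1Ny-\frac{f(y)}{2\mu N}.\tag{8}$$
After $3N$ short passes, counted over all rounds, stop and return $w$.

**Step 4.** Let $r=\|u-q\|$, let $B$ be the closed ball with center $u$ and radius $r+\gamma$, and let $E=\operatorname{dist}(\cdot,B)$. Set
$$\sigma=\ell-\varphi(x),\qquad b=128+\log\big(1+E(x)^2/\gamma^2\big),\qquad s=\frac\sigma{2b},$$
$$K=1+\frac{2s}{\gamma^2},\qquad n=\lceil3bN^{2/3}\rceil,\qquad a=\frac{ns}{6K\sigma},\qquad \Psi=\varphi+s\log\big(1+E^2/\gamma^2\big).$$
Starting from $x_1=x$ and $v_1=q$, compute for $i=1,\dots,n$
$$y_i=\mathrm{LS}(\Psi,x_i,v_i,s/2),\quad g_i=\nabla\Psi(y_i),\quad x_{i+1}=y_i-g_i/K,\quad v_{i+1}=v_i-ag_i.$$

*Case 1.* If $\varphi(x_{n+1})\le\ell-2\sigma$, repeat Step 4.

*Case 2.* Otherwise, put
$$Q=\{z:\langle u-q,z-q\rangle\le0\},\qquad W=\Big\{z:\sum_{i=1}^n\langle f(y_i),z-y_i\rangle\le0\Big\},$$
replace $q$ by $P_{Q\cap W}u$, and return to Step 2.

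---

**Remark 1.** The function $E^2$ has the $2$-Lipschitz gradient $2(I-P_B)$. The function $t\mapsto\log(1+t/\gamma^2)$ is concave on $[0,\infty)$, with derivative in $(0,\gamma^{-2}]$. Hence $\Psi$ satisfies (7) with the stated $K$.

**Remark 2.** During every round,
$$\varphi(z)\le\ell\ \Rightarrow\ z\in Q,\qquad\text{and}\qquad z\in Q\ \Rightarrow\ \|z-u\|^2\ge r^2+\|z-q\|^2.\tag{9}$$
The second implication follows by expanding the square. In the first round, the first implication is (5). After Case 2, the new level $\ell$ is at most the old level and at most every $\varphi(y_i)$. By induction and (5), its sublevel set lies in $Q\cap W$, so (4) gives (9) for the new $q$. In particular, $x^*\in Q\cap W$, and the projection is well defined.

**Remark 3.** By Lemma 2, $\|u-x^*\|^2\le N+2\sqrt N\,t_\nu+2$. Therefore $\|u-x^*\|\le\sqrt N+t_\nu+1/\sqrt N$, and
$$\|u-x^*\|-\sqrt N\le2,\qquad \mathbb E\big[\|u-x^*\|-\sqrt N\big]\le\frac2{\sqrt N}.\tag{10}$$
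By (9), the radius $r$ starts at $\sqrt N$, never decreases, and never exceeds $\|u-x^*\|\le2\sqrt N$.

So the random anchor leaves $r$ very little room to grow. The next result shows that whenever Step 4 fails to double $\sigma$, it uses up a definite part of that room.

**Proposition 1.** *Assume (i)–(iii). In Case 2, $B\cap Q\cap W=\emptyset$. Consequently, $r$ increases by more than $\gamma$.*

**Proof.** The choice of $s$ gives $\Psi(x_1)\le\ell-\sigma/2$. By Lemma 3 and (7),
$$\Psi(x_{i+1})+\frac{\|g_i\|^2}{2K}\le\Psi(y_i)\le\Psi(x_i).\tag{11}$$
In Case 2, $\Psi(x_{n+1})\ge\varphi(x_{n+1})>\ell-2\sigma$. Since $\sigma\ge128\gamma^2$ and $b\ge128$, we obtain
$$\sum_{i=1}^n\|g_i\|^2\le3K\sigma,\qquad K\sigma=\sigma+\frac{\sigma^2}{b\gamma^2}\le\frac{\sigma^2}{64\gamma^2}.\tag{12}$$

We claim that $E(y_i)\ge\gamma$ for every $i$. Suppose that $E(y_i)<\gamma$. Since $\varphi(y_i)\le\Psi(y_i)\le\ell-\sigma/2$, (9) shows that $r\le\|y_i-u\|<r+2\gamma$. Moving $y_i$ a distance $2\gamma$ toward $u$ gives a point $y'$ with $\|y'-u\|<r$, so $\varphi(y')>\ell$ by (9). Hence
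$$\sigma/2<\varphi(y')-\varphi(y_i)\le2\gamma\|f(y_i)\|+2\gamma^2.$$
On the other hand,
$$g_i-f(y_i)=\frac{2s\,(y_i-P_By_i)}{\gamma^2+E(y_i)^2}\tag{13}$$
has norm at most $s/\gamma$. It follows that
$$\|g_i\|>\frac\sigma{4\gamma}-\gamma-\frac s\gamma\ge\frac{61}{256}\cdot\frac\sigma\gamma.$$
This contradicts (12), because $(61/256)^2>3/64$. The claim is proved.

Now suppose that $z\in B\cap Q\cap W$. Since $z\in B$, (4), (13) and the claim give
$$\langle g_i-f(y_i),y_i-z\rangle\ge\frac{2sE(y_i)^2}{\gamma^2+E(y_i)^2}\ge s.$$
Sum over $i$, and use $z\in W$ together with $\langle g_i,y_i-v_i\rangle\le s/2$. This yields
$$\sum_{i=1}^n\langle g_i,v_i-z\rangle\ge ns/2.$$
Since $z\in B\cap Q$, (9) gives $\|q-z\|^2\le2r\gamma+\gamma^2\le5N^{-1/3}$. Therefore
$$0\le\|v_{n+1}-z\|^2\le5N^{-1/3}-ans+3a^2K\sigma=5N^{-1/3}-\frac{n^2s^2}{12K\sigma}.$$
By (12), the last fraction is at least $4n^2\gamma^2/(3b^2)\ge12N^{-1/3}$. This is a contradiction. □

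**Theorem 1.** *Assume (i)–(iv). Let $L$, $\mu$, $R$ and a point within distance $R$ of $x^*$ be given, and let $0<\varepsilon\le R/2$. Apply Algorithm 1 successively $\lceil\log_2(R/\varepsilon)\rceil$ times, rescaling each time, with $N=\max\{4,\lceil\kappa^{3/5}\rceil\}$. Then the output is always within distance $\varepsilon$ of $x^*$, and the expected number of queries is*
$$O\big(\kappa^{3/5}\log^3\kappa\,\log(R/\varepsilon)\big).$$

**Proof.** It suffices to show that one normalized run returns $w$ with $\|w-x^*\|\le1/2$ at expected cost $O(N\log^3N)$.

*Step 1. Accuracy.* Consider a short pass, and put $\bar w=(1-1/N)w+y/N$. By (iv) and Lemma 3,
$$\langle f(y),\bar w-x^*\rangle\ge\mu\|y-x^*\|^2-\mu/16.$$
The point $w^+$ produced by (8) thus satisfies
$$\begin{aligned}\|w^+-x^*\|^2&\le\|\bar w-x^*\|^2-\frac1N\|y-x^*\|^2+\frac1{16N}+\frac{\delta}{4\mu^2N^2}\\&\le\Big(1-\frac1N\Big)\|w-x^*\|^2+\frac1{8N}.\end{aligned}$$
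Hence $\|w-x^*\|\le1$ throughout. After $3N$ short passes, $\|w-x^*\|^2\le e^{-3}+1/8<1/4$.

*Step 2. The number of iterations.* Let $M$ be the number of rounds. Proposition 1 and Remark 3 give
$$M\le1+2N^{5/6},\qquad\mathbb E M\le1+2N^{1/3}.\tag{14}$$
A long pass lowers $\varphi(x)$ by at least $\delta/2$. Since $\kappa^2\le N^{10/3}$, the number of long passes in one round is at most
$$1+256\gamma^2/\delta=1+1024\kappa^2N^{-8/3}=O(N^{2/3}).\tag{15}$$
In Step 4 of the algorithm, $128\gamma^2\le\sigma\le1/(2N)$ by Lemma 2, and Case 1 at least doubles $\sigma$. That step is therefore executed $O(\log N)$ times per round. In particular, the algorithm terminates.

*Step 3. The cost of the line searches.* Let $\Gamma$ be the maximum of $2$ and the distances from $x^*$ of all queried points and all points $v_i$ in the run. We follow the growth of this maximum.

A pass raises it by at most $1$, because $y\in[x,w]$ and $\|f(y)\|^2\le2(\varphi(y)-\varphi(x^*))\le1$. In Step 4 of the algorithm, (11) gives $\|g_i\|^2\le2K(\ell-\varphi(x^*))\le K$. Thus $\|g_i\|/K\le1$ and $a\|g_i\|\le n/(12b)\le N$. Also, $\|q-x^*\|\le2\sqrt N$ by (9). One execution of that step therefore raises the maximum by $O(bN^2)$.

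We always have $b=O(\log(N\Gamma))$, and there are $O(N^2)$ passes and executions in all. Hence $\Gamma=O(N^4\log(N\Gamma))$, which implies $\log\Gamma=O(\log N)$. It follows that $b=O(\log N)$. Since $K/s=O(b/\gamma^2)$ and $1/\mu\le N^{5/3}$, every line search uses $O(\log N)$ queries.

*Step 4. The total cost.* Initialization and the short passes cost $O(N\log N)$ queries. Apart from these, a round consists of $O(N^{2/3})$ long passes and $O(\log N)$ executions of Step 4 of the algorithm. Each execution makes $O(N^{2/3}\log N)$ line searches. A round thus costs $O(N^{2/3}\log^3N)$, and (14) completes the proof. □

**Corollary 1.** *Under the hypotheses of Theorem 1, a deterministic algorithm attains the same accuracy with $O(\kappa^{2/3}\log\kappa\,\log(R/\varepsilon))$ queries.*

**Proof.** Take $N=\max\{4,\lceil\kappa^{2/3}\rceil\}$, run (6), and then make only passes until $3N$ of them are short. By Lemma 2, at most $1/(N\delta)=4\kappa^2/N^2\le4N$ passes are long. Steps 1 and 3 of the preceding proof apply. □

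We now show that the exponent in Theorem 1 cannot be lowered.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $0<\varepsilon\le R/2$, and let $\dim H$ be sufficiently large in terms of $\kappa$ and $R/\varepsilon$. Consider any randomized algorithm that makes at most*
$$c\,\kappa^{3/5}\Big(1+\frac{\log(R/\varepsilon)}{\log\kappa}\Big)$$
*queries. Then there is a function $\varphi$ with $L$-Lipschitz gradient, satisfying (3) and having a minimizer with $\|x^*\|\le R$, for which the output is within distance $\varepsilon$ of $x^*$ with probability at most $1/10$.*

**Proof.** The notation here is independent of Algorithm 1. Let $m$ be the largest even integer with $18432\,m^5\le\kappa$. We choose $\kappa_0$ so that $m$ is large. Put
$$n=m^3,\qquad\rho=m^{7/2},\qquad D=12\rho.$$
By rescaling, it suffices to treat
$$L=8,\qquad\mu=\frac{m^2}{16D^2}=\frac1{2304\,m^5},\qquad R=5\rho.$$

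*Step 1. The basic function.* Define $h(t)=m^2\log(1-t/m^2)$ for $t\le m^2-m$, and continue $h$ affinely with slope $-m$. Then $h\in C^1$, $h(0)=0$ and $-m\le h'<0$. Both $h(t)+t^2/2$ and $\exp(h/m^2)$ are convex. Moreover,
$$|h'|\le1\text{ on }(-\infty,0],\qquad|h'|\le2\text{ on }(-\infty,m^2/2],\qquad h(t)\le-m(t-m^2)\text{ for }t\ge m^2.$$

Take orthonormal vectors $e_1,\dots,e_n$. Put $z=4m^2\sum_je_j$, so that $\|z\|=4\rho$, and put $\beta=n/(25\rho^2)$. Let $g$ be the maximum of the functions
$$g_j(x)=h(\langle e_j,x\rangle)-j\quad(1\le j\le n),$$
$$g_{\rm out}(x)=\beta\|x\|^2-4n,\qquad g_{\rm in}(x)=-4\mu\langle z,x\rangle-2n.$$
Lemma 4 applies to $g$, and $\exp(g/m^2)$ is convex. On the ball $\|y\|\le13\rho$, all the pieces have gradients of norm at most $m$, and $|g_{\rm in}+2n|\le m^2$.

Let $\|x\|\le D$, with proximal point $y$. By Lemma 4, there are convex weights $\theta$ such that
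$$\Big(1+\frac{\theta_{\rm out}\beta}4\Big)y=x+\frac18\sum_j\theta_j|h'(\langle e_j,y\rangle)|\,e_j+\frac{\theta_{\rm in}\mu}2z.\tag{16}$$
Thus $\|y\|\le D+m/8\le13\rho$, and then Lemma 4 gives
$$\|x-y\|\le m/8.\tag{17}$$

Define
$$\varphi(x)=\tilde g(x)+2\mu\|x\|^2\qquad(\|x\|\le D).$$
If $D-1\le\|x\|\le D$, then $\|y\|\ge11\rho$. In this case $g_{\rm out}(y)\ge0.84n$, whereas $g_j(y)\le h(-13\rho)=O(m^2\log m)$ and $g_{\rm in}(y)<0$. Only $g_{\rm out}$ is active, so
$$\varphi(x)=\alpha\|x\|^2-4n,\qquad\text{where }\alpha=\frac{4\beta}{4+\beta}+2\mu.$$
We extend $\varphi$ radially by
$$\varphi(x)=\alpha D^2-4n+\int_D^{\|x\|}\max\{2\alpha D,4\mu t\}\,dt\qquad(\|x\|>D).$$
The resulting function is $C^1$, and $f=\nabla\varphi$ is $8$-Lipschitz.

If $\|x-z\|\le1$, then $\|y-z\|\le m^2/2$ by (17). Hence $g_j(y)\le-5n/2$ and $g_{\rm out}(y)\le-3n$, so only $g_{\rm in}$ is active. Writing $A=\alpha D/(2\mu)$, we have $D\le A=O(m^{9/2})$ and
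$$f(x)=4\mu(x-z)\ \text{ if }\|x-z\|\le1,\qquad f(x)=4\mu x\ \text{ if }\|x\|\ge A.\tag{18}$$

*Step 2. The function $\varphi$ satisfies (3).* We use two elementary facts. First, $\exp(-\lambda\|w\|^2)$ is concave on the ball $\|w\|^2\le1/(2\lambda)$. Second, if $F>0$ is convex and $G>0$ is concave, then $F^2/G$ is convex and $F/G$ is quasiconvex.

For $\|x\|\le D$, (17) gives
$$\exp\Big(\frac{2\tilde g(x)}{m^2}\Big)=\min_{\|w\|\le m/8}\frac{\big[\exp(g(x-w)/m^2)\big]^2}{\exp(-8\|w\|^2/m^2)}.$$
The fraction is jointly convex in $(x,w)$. Therefore $\exp(2\tilde g/m^2)$ is convex on the ball of radius $D$.

Fix any $x,y$ in this ball with $\varphi(y)\le\varphi(x)$. On the ball, define
$$\chi(w)=\varphi(w)-\mu\langle w-x,w-y\rangle=\tilde g(w)+\mu\Big\|w+\frac{x+y}2\Big\|^2+\text{const}.$$
Here $\|w+(x+y)/2\|^2\le4D^2=m^2/(4\mu)$. Thus $\exp(2\chi/m^2)$ is a positive convex function divided by a positive concave function, and $\chi$ is quasiconvex. Since $\chi(y)\le\chi(x)$,
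$$0\le\langle\nabla\chi(x),x-y\rangle=\langle f(x),x-y\rangle-\mu\|x-y\|^2.$$

This proves (3) within the ball. In particular, $\varphi$ has no interior maximum there. The ball is therefore a sublevel set of $\varphi$, which gives (3) for all $y\in H$ when $\|x\|\le D$. If $\|x\|>D$, then $\varphi(y)\le\varphi(x)$ implies $\|y\|\le\|x\|$, and so $\langle x,x-y\rangle\ge\frac12\|x-y\|^2$. Since $f(x)=\lambda x$ with $\lambda\ge4\mu$, (3) holds in this case too.

*Step 3. A query reveals at most one new vector.* Fix $k\le n$ and let $G=\max\{g_{\rm out},g_1,\dots,g_k\}$. Suppose that $\|x\|\le D$ and
$$|\langle e_j,x\rangle|\le1/8\quad\text{for all }j\ge k.$$
Let $y$ be the proximal point of $x$ for $G$. It satisfies (16) with $\theta_{\rm in}=0$ and $\theta_j=0$ for $j>k$. Thus $\|y\|\le13\rho$, and $|\langle e_j,y\rangle|\le1/8$ for $j>k$.

Equation (16) also gives $\langle e_k,y\rangle\le(1+m)/8\le m^2/2$. Hence $|h'(\langle e_k,y\rangle)|\le2$, and a second use of (16) gives $\langle e_k,y\rangle\le3/8$. Consequently,
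$$g_k(y)\ge-k-\tfrac34,\qquad g_j(y)\le-k-\tfrac78\quad(j>k),\qquad g_{\rm in}(y)<-n-1.$$
It follows that $g(y)=G(y)$. The differentiable function $\tilde g-\tilde G\ge0$ therefore vanishes at $x$, and so does its gradient. The answer at $x$ can thus be computed from $e_1,\dots,e_k$. For $\|x\|>D$, the answer does not depend on the vectors $e_j$ at all.

*Step 4. Nesting the construction.* Take $J$ consecutive blocks of $n$ vectors from an orthonormal family $e_1,\dots,e_{nJ}$. We define $\Phi_J$ recursively. Let $\varphi$ and $z$ be built from the first block, and put $\Phi_1=\varphi$. For $J>1$, build $\Phi_{J-1}$ from the remaining blocks and set
$$\Phi_J(x)=\begin{cases}\varphi(x),&\|x-z\|\ge1,\\ A^{-2}\,\Phi_{J-1}\big(A(x-z)\big)+\text{const},&\|x-z\|\le1.\end{cases}$$
By (18), the constant can be chosen so that values and gradients agree on the sphere. Hence $\nabla\Phi_J$ is $8$-Lipschitz.

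The ball $\|x-z\|\le1$ is a sublevel set of $\varphi$, by (3) and (18). By induction, the ball $\|x\|\le A$ is a sublevel set of $\Phi_{J-1}$. The modification therefore changes only the sublevel sets inside the first ball, and these become rescaled sublevel sets of $\Phi_{J-1}$. Since (3) is invariant under this rescaling, $\Phi_J$ satisfies (3).

Its minimizer is $x^*=\sum_{i=1}^JA^{1-i}z_i$, where $z_i$ is the vector $z$ of block $i$. Thus $\|x^*\|\le5\rho$. Put $\tau=A^{1-J}/8$. We claim:

$(*)$ If $\|x\|>D$, or if $|\langle e_j,x\rangle|\le\tau$ for all $j\ge k$, then the answer of $\Phi_J$ at $x$ is given by a fixed measurable rule $\mathcal O_k(x;e_1,\dots,e_k)$.

For $k\le n$, such a point lies outside the modified ball, and Step 3 applies. For $k>n$, the first block is known, so only points in the modified ball need attention. For these, apply the induction hypothesis to $A(x-z)$, noting that $z$ is orthogonal to the later blocks.

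*Step 5. Hiding the vectors.* Choose $e_1,\dots,e_{nJ}$ as a uniformly random orthonormal family in a fixed $d$-dimensional subspace. Consider an algorithm with at most $T=nJ-n/2$ queries. Pad them to $x_1,\dots,x_T$, and call the output $x_{T+1}$.

Simulate the algorithm by answering its $k$th query with $\mathcal O_k$. In the simulation, $x_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $d-nJ$. By Chebyshev's inequality, the probability that
$$\|x_k\|\le D\quad\text{and}\quad|\langle e_j,x_k\rangle|>\tau\quad\text{for some }k\le T+1,\ j\ge k$$
is at most $(nJ)^2D^2/\big(\tau^2(d-nJ)\big)$. This is at most $1/10$ for large $d$.

Outside this event, $(*)$ shows that the simulation is the true run. If $\|x_{T+1}\|\le D$, the last $n/2$ coordinates then give
$$\|x_{T+1}-x^*\|\ge\sqrt{n/2}\,\big(4m^2-\tfrac18\big)A^{1-J}>\tfrac12R\,A^{1-J}.$$
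If $\|x_{T+1}\|>D$, the distance exceeds $7\rho$, so the last bound holds as well.

Choose $J=1+\lfloor\log(R/(2\varepsilon))/\log A\rfloor$. Then the distance exceeds $\varepsilon$. Since $\log A=O(\log\kappa)$ and $n$ has order $\kappa^{3/5}$, the number $T\ge nJ/2$ is at least the bound in the theorem for a suitable $c$. Averaging over the random family gives one fixed function on which the success probability is at most $1/10$. □

**Remark 4.** By Markov's inequality, Theorem 2 also bounds the expected cost of algorithms that always succeed, up to a factor $2$. Theorems 1 and 2 therefore differ by $O(\log^4\kappa)$, uniformly in $\varepsilon$. For deterministic algorithms, the optimal exponent lies in $[3/5,2/3]$, and we do not determine it.

## 4. Applications

Recall that $\varphi$ is strongly quasiconvex with modulus $2\mu$ if
$$\varphi(tx+(1-t)y)\le\max\{\varphi(x),\varphi(y)\}-\mu\,t(1-t)\|x-y\|^2$$
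for all $x,y\in H$ and $t\in[0,1]$. For differentiable functions, this is equivalent to (3) [3,4].

**Corollary 2.** *Consider functions that are strongly quasiconvex with modulus $2\mu$, have an $L$-Lipschitz gradient, and have a minimizer within distance $R$ of a given point. Let $\kappa\ge\kappa_0$ and $0<\eta\le\mu R^2/8$. The dimension-free randomized query complexity of finding $x$ with $\varphi(x)-\min\varphi\le\eta$, with probability at least $1/2$, is*
$$\kappa^{3/5}\log(\mu R^2/\eta)$$
*up to factors polynomial in $\log\kappa$.*

**Proof.** Integrating (iii) and (iv) along the segment from $x^*$ to $x$ gives
$$\tfrac\mu2\|x-x^*\|^2\le\varphi(x)-\varphi(x^*)\le\tfrac L2\|x-x^*\|^2.$$
Apply Theorem 1 and Markov's inequality with $\varepsilon=\sqrt{2\eta/L}$, and Theorem 2 with $\varepsilon=\sqrt{2\eta/\mu}$. □

Finally, we drop (iv) and measure accuracy by the residual $\|f(x)\|$. Lemma 2, followed by $N$ gradient steps, gives a residual $O(LR/N)$. The random anchor improves this order.

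**Theorem 3.** *Assume only (i)–(iii). Let $L$, $R$ and a point within distance $R$ of a zero of $f$ be given, and let $0<\varepsilon\le LR/2$. There is a randomized algorithm that always returns $y$ with $\|f(y)\|\le\varepsilon$, and whose expected number of queries is*
$$O\big((LR/\varepsilon)^{6/7}\log^3(LR/\varepsilon)\big).$$

**Proof.** Normalize to $L=R=1$. Run Algorithm 1 with $N=\max\{4,\lceil\varepsilon^{-6/7}\rceil\}$ and $\delta=\varepsilon^2$. In each pass take $y=x$, and return $y$ at the first short pass.

Remarks 1–3 and Proposition 1 do not use (iv). Since $\gamma^2/\delta\le N^{2/3}$, each round still has $O(N^{2/3})$ long passes. Steps 2–4 of the proof of Theorem 1 now give termination and expected cost $O(N\log^3N)$. □

**Remark 5.** Under (iv), $\|f(x)\|\ge\mu\|x-x^*\|$. Apply Theorem 2 with $\mu=2\varepsilon/R$ and distance tolerance $R/2$. It shows that the problem in Theorem 3 requires at least order $(LR/\varepsilon)^{3/5}$ queries when $LR/\varepsilon$ and the dimension are large. So the convex exponent $1/2$ is unattainable for this problem as well. We do not claim that $6/7$ is optimal.
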